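# Sharp reaction dependence of HDG-P0 multigrid for the planar generalized Stokes equations in the incompressible limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu and Kuang proposed W-cycle and variable V-cycle methods for the condensed lowest-order hybridizable discontinuous Galerkin scheme (HDG-P0) for the generalized Stokes equations. Their bounds are uniform in the mesh size $h$ and the penalty parameter $\epsilon$. We determine how these methods depend on the ratio $b=\beta/\mu$ of reaction coefficient to viscosity. We consider uniformly refined triangulations of a simply connected polygon, no-slip boundary conditions, and $m$ steps of damped vertex-patch Jacobi smoothing on the finest level.

In the limit $\epsilon\to0$, the variable V-cycle that doubles the smoothing on each coarser level has a condition number of exact order $1+\min\{b,h^{-2}\}(h/m)^{2/3}$, and the W-cycle contracts uniformly if $m\ge C(1+b)$. The latter condition is sharp: if $C\le m\le b/C$, then for all sufficiently small $\epsilon$ and $h$ the W-cycle error operator has an eigenvalue of at least $\exp(1/(Ch\sqrt m))$. Both effects are caused by static condensation. An explicit rescaling of the coarse-level coefficients gives a variable V-cycle whose condition number, in the limit $\epsilon\to0$, is bounded independently of $h$, $\beta$ and $\mu$.

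## 1. Introduction

Hybridizable discontinuous Galerkin (HDG) methods [7] eliminate the element unknowns and leave a global system on the mesh skeleton. For unsteady incompressible flow, each implicit time step is a generalized Stokes problem with viscosity $\mu$ and reaction coefficient $\beta\approx1/\Delta t$. The ratio $b=\beta/\mu$ is then large, and it usually grows as the mesh is refined.

Fu and Kuang [9] identified the condensed HDG-P0 system with a modified Crouzeix–Raviart (CR) system and applied Schöberl's multigrid method [15] to its augmented Lagrangian form. Under full elliptic regularity, [9, Theorem 4.3] states that the W-cycle converges for $m\ge m_*$ smoothing steps and that the variable V-cycle is a uniform preconditioner. The constants are independent of $h$ and of the penalty parameter $\epsilon$, but their dependence on $\beta$ is not tracked. In the experiments of [9], the variable V-cycle is only mildly affected by $\beta=1000$, while the W-cycle sometimes fails.

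Two lines of earlier work bear on whether this theorem can be made uniform in $\beta$. The first constructs solvers that are robust in the time step. It includes coupled multigrid methods for conforming elements [14, 16] and block preconditioners for another condensed HDG scheme [11]. Other multigrid methods for HDG Stokes systems appear in [10, 12]. These results do not determine the behavior of the cycles in [9].

The second line concerns coarse forms that are not inherited from the fine one. Bramble, Pasciak and Xu [5] showed that the W-cycle preconditioner can then be indefinite, whereas the variable V-cycle is uniform under a regularity and approximation assumption. Wong [18] recently proved divergence of the standard V-cycle for certain cell-centred hierarchies whose coarse correction overshoots by a factor of two. The W-cycle still converges in those examples. We know of no earlier lower bounds in terms of $\beta$ for the method of [9].

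We prove three results in two dimensions, for uniform refinement, no-slip boundary conditions and the vertex-patch Jacobi smoother of [9] with damping below $1/3$.

1. As $\epsilon\to0$, the condition number of the variable V-cycle with $2^{J-l}m$ steps on level $l\le J$ tends to a limit of exact order
$$1+\min\{b,h^{-2}\}\,(h/m)^{2/3}$$
(Theorem 5.1). For fixed $m$, the worst case over $b$ is $h^{-4/3}$. For fixed $m$ and $\mu$, the choice $\Delta t\simeq h$ already gives $h^{-1/3}$.
2. Multiply $\mu$ and $\beta$ on level $l$ by $(1+bh_l^2)/(1+bh^2)$ and keep the penalty unchanged. Then the limiting condition number is bounded uniformly in $b$ and $h$ (Theorem 5.2).
3. In the same limit, the W-cycle threshold $m_*$ has exact order $1+b$. If $C\le m\le b/C$ and $\epsilon\le\epsilon_0(b,m)$, the spectral radius grows doubly exponentially in the number of levels (Theorem 5.3).

The cause is that static condensation replaces $b$ on level $l$ by a coefficient of order $\min\{b,h_l^{-2}\}$. Where this cap is active, each level has four times the reaction of the level below it. For a scalar equation the smoother would damp every mode on such a level. Here the divergence constraint turns the mass term into a Dirichlet integral of the stream function, so slow modes survive smoothing and are corrected four times too strongly.

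The Darcy problem that describes these levels has a mesh-dependent resistance tensor, in keeping with the known inconsistency of the CR element for Darcy flow [13]. Once the overshoot is quantified, our V-cycle upper bounds use the product argument of [5]. Rescaling a coarse problem is a familiar device in aggregation multigrid [3].

No convexity of the domain is needed. Three dimensions, bisection and Gauss–Seidel smoothing are not covered, and our upper bounds are not claimed uniformly for all $\epsilon>0$.

Section 2 fixes the notation, and Section 3 recalls the method and identifies its limit as $\epsilon\to0$. Section 4 proves the two-level estimates, from which Section 5 derives the main theorems. Section 6 compares them with the experiments of [9], and Section 7 concludes. One technical proof is given in the Appendix.

## 2. Notations and preliminaries

Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz polygon with a conforming triangulation $\mathcal T_0$. We obtain $\mathcal T_l$ from $\mathcal T_{l-1}$ by joining edge midpoints and put $h_l=2^{-l}$. The finest level is $J\ge1$. The midpoint of an edge $e$ is $x_e$, the hat function of a vertex $z$ is $\varphi_z$, and $\Gamma_l$ is the union of the triangles of $\mathcal T_l$ that touch an edge of $\mathcal T_0$.

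For functions, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$. Derivatives of discrete functions are taken elementwise. The constants $c$, $C$ and those hidden in $\lesssim$ and $\simeq$ depend only on $\mathcal T_0$ and on the parameters $\varsigma$ and $\gamma$ of Section 3.2.

Let $V_l$ be the space of piecewise linear vector fields that are continuous at interior edge midpoints and vanish at boundary edge midpoints. The divergence maps $V_l$ onto the space $W_l$ of piecewise constants with mean zero. Its kernel is $Z_l$.

Each $v\in Z_l$ has a unique piecewise linear *stream function* $\psi_v\in H^1_0(\Omega)$ such that $\operatorname{curl}\psi_v$ and $v$ have the same edge fluxes. Scaling on each triangle gives
$$\|\nabla\psi_v\|\lesssim\|v\|,\qquad \|v-\operatorname{curl}\psi_v\|\lesssim h_l\|\nabla v\|.\tag{2.1}$$

For $\phi\in H^2_0(\Omega)$, let $\Pi_l\phi\in Z_l$ have the same edge means as $\operatorname{curl}\phi$. Its gradient is the elementwise mean of $\nabla\operatorname{curl}\phi$, and its stream function is the nodal interpolant of $\phi$. Hence
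$$\|\phi-\psi_{\Pi_l\phi}\|+h_l\|\operatorname{curl}\phi-\Pi_l\phi\|\lesssim h_l^2\|D^2\phi\|.\tag{2.2}$$
Conversely, every $v\in Z_l$ equals $\Pi_l\phi$ for some $\phi\in H_0^2(\Omega)$ with $\|D^2\phi\|\lesssim\|\nabla v\|$. This is the bounded right inverse of Morley interpolation [17], since $Z_l$ is the curl of the Morley space.

Let $N_l:V_l\to V_{l-1}$ preserve the means over the edges of $\mathcal T_{l-1}$. Then $\nabla N_lv$ is the mean of $\nabla v$ on each coarse triangle, $\|N_lv\|\lesssim\|v\|$, and $N_lZ_l\subset Z_{l-1}$. For $v\in Z_l$, the function $\psi_{N_lv}$ is the coarse nodal interpolant of $\psi_v$. If $\nabla v$ vanishes on a coarse triangle, $\psi_v$ is linear there. Scaling therefore yields
$$\|\psi_v-\psi_{N_lv}\|\lesssim h_l^2\|\nabla v\|,\qquad v\in Z_l.\tag{2.3}$$

We need two facts about continuous problems. Let $\rho$ be a symmetric positive definite matrix field and $\omega$ a positive weight, both constant on each triangle of $\mathcal T_0$. They will be determined by $\mathcal T_0$ and $\varsigma$.

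First, for all sufficiently small $s>0$, the Dirichlet solution operators of $-\operatorname{div}\rho\nabla$ and $\Delta^2$ are bounded from $H^{s-1}$ to $H^{1+s}$ and from $H^{s-2}$ to $H^{2+s}$, respectively [2, 8]. Fix such an $s<1/2$ and put $\theta=s/2$. Interpolating the norms of the data gives
$$\|\psi\|_{H^{1+s}}\lesssim\|\nabla\psi\|^{1-s}\|\operatorname{div}\rho\nabla\psi\|^{s},\qquad
\|\psi\|_{H^{2+s}}\lesssim\|D^2\psi\|^{1-\theta}\|\Delta^2\psi\|^{\theta}\tag{2.4}$$
for $\psi\in H_0^1$ and $\psi\in H^2_0$, respectively.

Second, the Dirichlet eigenvalues of
$$-\operatorname{div}\rho\nabla\psi=\lambda\omega\psi\tag{2.5}$$
obey Weyl's law: $\lambda_n/n$ has a finite positive limit [1]. In particular, $\lambda_{n+1}/\lambda_n\to1$.

## 3. Multigrid for HDG-P0

### 3.1. The model problem and the condensed scheme

For constants $\mu>0$ and $\beta\ge0$, consider
$$\beta u-\mu\Delta u+\nabla p=f,\quad \operatorname{div}u=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega.$$
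By [9, Theorem 4.2], the condensed HDG-P0 velocity form on $V_l$, divided by $\mu$, is
$$a_l(u,v)=(\nabla u,\nabla v)+\sum_{K\in\mathcal T_l}\frac{|K|}{3}\sum_{e\subset\partial K}\frac{b}{1+b|K|^2/(3|e|^2)}\,u(x_e)\cdot v(x_e).\tag{3.1}$$
The multigrid method is applied to $a_l^\epsilon(u,v)=a_l(u,v)+\epsilon^{-1}(\operatorname{div}u,\operatorname{div}v)$, where the factor $\mu$ has been absorbed into $\epsilon$.

Put $\|v\|_l^2=a_l(v,v)$ and
$$\sigma_l=\frac{1+b}{1+bh_l^2}\simeq\min\{1+b,h_l^{-2}\},\qquad r_l=\frac{\sigma_l}{\sigma_{l-1}}=\frac{1+4bh_l^2}{1+bh_l^2}\in[1,4].$$
The edge-midpoint rule is exact for quadratics. The discrete Poincaré and inverse inequalities thus give
$$\|v\|_l^2\simeq\|\nabla v\|^2+\sigma_l\|v\|^2\lesssim h_l^{-2}\|v\|^2.\tag{3.2}$$

### 3.2. Multigrid algorithm

Let $V_{l,z}\subset V_l$ be spanned by the basis functions of the edges that contain the vertex $z$. Let $X_l^\epsilon$ be $\varsigma$ times the sum of the $a_l^\epsilon$-orthogonal projections onto these spaces, where $0<\varsigma<1/3$ is fixed. Each triangle lies in three patches, so $0\le X_l^\epsilon\le3\varsigma<1$.

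For $w\in V_{l-1}$, define $\bar w\in V_l$ by evaluating $w$ at the midpoints of interior fine edges, averaging the two traces where necessary. Call $v\in V_l$ *admissible* if $v(x_e)=\bar w(x_e)$ for every fine edge $e$ contained in a coarse edge. Every admissible $v$ satisfies $N_lv=w$. The prolongation $I_l^\epsilon w$ of [9] is the admissible field of least $a_l^\epsilon$-energy.

With $m(l)\ge1$ pre- and post-smoothing steps, put $S_l^\epsilon=(1-X_l^\epsilon)^{m(l)}$ and $T_l^\epsilon=S_l^\epsilon I_l^\epsilon$. The error operators of [9, Algorithm 2] satisfy
$$E_0^\epsilon=0,\qquad E_l^\epsilon=(S_l^\epsilon)^2-T_l^\epsilon\big(1-(E_{l-1}^\epsilon)^q\big)(T_l^\epsilon)^*.\tag{3.3}$$
Adjoints, operator norms and operator inequalities always refer to the energy inner products. The preconditioned operator is $1-E_J^\epsilon$.

The *W-cycle* has $q=2$ and $m(l)=m$. The *variable V-cycle* has $q=1$ and $m(l-1)\ge\gamma m(l)$ for a fixed $\gamma>1$.

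### 3.3. The incompressible limit

Let $I_lw$ minimize $\|v\|_l$ among admissible fields with $\operatorname{div}v=\operatorname{div}w$. Such fields exist. Indeed, $\operatorname{div}(w-\bar w)$ has mean zero on each coarse triangle. It is therefore the divergence of a field carried by the fine edges inside the coarse triangles, with $L^2$ norm $\lesssim h_l\|\operatorname{div}(w-\bar w)\|$. Averaging is bounded in $L^2$ and in the broken $H^1$ seminorm [6], so (3.2) gives
$$N_lI_lw=w,\qquad\|I_lw\|_l\lesssim\|w\|_{l-1}.\tag{3.4}$$

On $Z_l$, let $X_l$ be $\varsigma$ times the sum of the $a_l$-orthogonal projections onto $Z_{l,z}=Z_l\cap V_{l,z}$. Define $S_l$, $T_l$ and $E_l$ as in (3.3), using $X_l$ and $I_l:Z_{l-1}\to Z_l$.

**Lemma 3.1.** *Fix $b$, $J$ and the smoothing counts. As $\epsilon\to0$, the eigenvalues of $E_J^\epsilon$ converge to those of $E_J\oplus E_J'$, where $E'_J$ acts on $W_J$ and*
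$$0\le E_J'\le\frac{C}{C+2\min_lm(l)}.$$
*The same holds if each $a_l$ is multiplied by a positive number depending on $l$, with $E_J$ formed from the scaled forms.*

*Proof.* Represent $v\in V_l$ by the pair consisting of its $a_l$-projection onto $Z_l$ and $\epsilon^{-1/2}\operatorname{div}v$. In these coordinates, $a_l^\epsilon$ converges to the sum of $a_l$ on $Z_l$ and the $L^2$ product on $W_l$. The space $V_{l,z}$ converges to $Z_{l,z}\times\operatorname{div}V_{l,z}$. To see this, extend a basis of $Z_{l,z}$ to one of $V_{l,z}$ and multiply the added vectors by $\epsilon^{1/2}$. Hence $X_l^\epsilon\to X_l\oplus X_l'$, where $X_l'$ is $\varsigma$ times the sum of the $L^2$ projections onto the mean-zero piecewise constants of the vertex patches.

For admissible $v$ we have $\|\operatorname{div}v\|^2=\|\operatorname{div}w\|^2+\|\operatorname{div}(v-w)\|^2$. Thus $I_l^\epsilon w$ minimizes $\|v\|_l^2+\epsilon^{-1}\|\operatorname{div}(v-w)\|^2$, and the minimum is at most $\|I_lw\|_l^2$. It follows that $I_l^\epsilon w\to I_lw$ and $\epsilon^{-1/2}\operatorname{div}(I_l^\epsilon w-w)\to0$. In our coordinates, $I_l^\epsilon$ therefore converges to the direct sum of $I_l$ and the inclusion $W_{l-1}\subset W_l$. The recursion (3.3) passes to the limit.

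For the second block we use the argument of Braess and Hackbusch [4]. Let $Q$ be the $L^2$ projection onto $W_{l-1}$. Since $(X_l'p,p)$ controls the jumps of $p$, we have $\|(1-Q)p\|^2\le C(X'_lp,p)$. Put $S'=(1-X_l')^{m(l)}$ and let $\delta$ be the asserted bound. If $0\le E'_{l-1}\le\delta$, then
$$0\le(E_l'p,p)\le(1-\delta)\|(1-Q)S'p\|^2+\delta\|S'p\|^2\le\delta\|p\|^2.$$
The last step uses
$$2m\,x(1-x)^{2m}\le1-(1-x)^{2m},\qquad 0\le x\le1.\tag{3.5}$$
Induction completes the proof. ∎

## 4. Two-level estimates

All operators in this section act on the spaces $Z_l$. For $g\in L^2(\Omega)$, define $G_lg\in Z_l$ by
$$a_l(G_lg,v)=(g,\psi_v)\qquad\forall v\in Z_l.$$
We first show that errors which survive smoothing are close to fields of this form. We then compute the energy of these fields on each level.

### 4.1. The smoother

Write $h=h_l$ and $|v|_\pm^2=a_l(X_l^{\pm1}v,v)$. The additive Schwarz identity says that $\varsigma|v|_-^2$ is the minimum of $\sum_z\|v_z\|_l^2$ over all splittings $v=\sum_zv_z$ with $v_z\in Z_{l,z}$. A splitting is constructed below, so $X_l$ is invertible.

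A field $v\in Z_{l,z}$ has zero flux through every edge not containing $z$. The edge graph stays connected when $z$ is removed, so $\psi_v=\psi_v(z)\varphi_z$. For an interior vertex $z$, let $\chi_z\in Z_{l,z}$ be the field of least energy with stream function $\varphi_z$. By scaling,
$$d_z:=\|\chi_z\|_l^2\simeq h^{-2},\qquad|\chi_z(x_e)|\lesssim h^{-1}.$$
With sums over interior vertices, the definition of $X_l$ gives
$$|G_lg|_+^2=\varsigma\sum_z(g,\varphi_z)^2/d_z.\tag{4.1}$$

For $v\in Z_l$, the field $v-\sum_z\psi_v(z)\chi_z$ has zero fluxes. It is thus an $L^2$-orthogonal sum of tangential edge basis functions, each lying in some $Z_{l,z}$. By (3.2),
$$|v|_-\le\Big(\varsigma^{-1}\sum_zd_z\psi_v(z)^2\Big)^{1/2}+Ch^{-1}\Big\|v-\sum_z\psi_v(z)\chi_z\Big\|.\tag{4.2}$$

**Lemma 4.1.** *Let $l\ge1$ and $u,v\in Z_l$.*

(a) *$|v|_-\lesssim\|v\|_l+h_l^{-2}\|\psi_v\|$ and $\|S_l\|^2\le\exp(-c\,m(l)\sigma_lh_l^4)$.*

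(b) *$|G_lg|_++\|I_l^*G_lg-G_{l-1}g\|_{l-1}\lesssim h_l^2\|g\|$ for all $g\in L^2(\Omega)$.*

(c) *There is a splitting $u=u'+G_lg$ with $\|u'\|_l+h_l^2\|g\|\lesssim|u|_+$.*

(d) *$\|u\|_l\lesssim|u|_++\|I_l^*u\|_{l-1}$.*

*Proof.* (a) The first bound follows from (4.2), because $\sum_z\psi_v(z)^2\simeq h^{-2}\|\psi_v\|^2$ and, by (2.1), $\|v\|\lesssim h\|\nabla v\|+h^{-1}\|\psi_v\|$. Moreover, $\|\psi_v\|\lesssim\|v\|\lesssim\sigma_l^{-1/2}\|v\|_l$. Hence $X_l\ge c\sigma_lh^4$, which gives the second bound.

(b) The first term is bounded by (4.1). For $w\in Z_{l-1}$, (2.3) and (3.4) give
$$a_{l-1}(I_l^*G_lg-G_{l-1}g,w)=(g,\psi_{I_lw}-\psi_w)\lesssim h^2\|g\|\,\|w\|_{l-1}.$$

(c) Define $u'\in Z_l$ by $a_l(u',v)+h^{-4}(\psi_{u'},\psi_v)=a_l(u,v)$ for all $v\in Z_l$, and put $g=h^{-4}\psi_{u'}$. Take $v=u'$, and use $a_l(u,u')\le|u|_+|u'|_-$ together with (a).

(d) The field $v=u-I_lN_lu$ satisfies $N_lv=0$. By (a) and (2.3), $|v|_-\lesssim\|v\|_l\lesssim\|u\|_l$. Now use $\|u\|_l^2=a_l(u,v)+a_{l-1}(I_l^*u,N_lu)$. ∎

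### 4.2. Comparison with Brinkman and Darcy problems

Letting $b\to\infty$ in (3.1) gives the form $a_l^\infty=\sum_Ka_K^\infty$, where
$$a_K^\infty(v,v)=\|\nabla v\|_{L^2(K)}^2+\sum_{e\subset\partial K}\frac{|e|^2}{|K|}|v(x_e)|^2,\qquad a_l\le a_l^\infty\le\Big(1+\frac{C}{bh_l^2}\Big)a_l.\tag{4.3}$$
For $\xi\in\mathbb R^2$, let $v_{K,\xi}$ minimize $a_K^\infty(v,v)$ among linear fields with the same three fluxes as the constant field $\operatorname{curl}(\xi\cdot x)$.

Every $K\in\mathcal T_l$ is the image of its ancestor $K_0\in\mathcal T_0$ under a map $x\mapsto x_0\pm h_lx$. Composition with this map preserves both the energy and the constraints on the normal components. This has two consequences.

First, $v_{K,\xi}(x_e)$ is a linear function of $\xi$ that depends only on $K_0$ and the direction of $e$. Second, the minimum equals $|K_0|\,\rho\xi\cdot\xi$ for a positive definite matrix $\rho$ that depends only on $K_0$. This defines the field $\rho$ of Section 2. With $\|\phi\|_\rho^2=(\rho\nabla\phi,\nabla\phi)$, we obtain
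$$a_l^\infty(v,v)\ge h_l^{-2}\|\psi_v\|_\rho^2,\qquad v\in Z_l.\tag{4.4}$$

Let $\|g\|_*$ be the norm dual to $\|\cdot\|_\rho$ on $H_0^1(\Omega)$. Put
$$\eta_l=\min\{bh_l^2,(bh_l^2)^{-1}\}^\theta,$$
with $\eta_l=0$ if $b=0$. Note that $\sum_l\eta_l\lesssim1$ uniformly in $b$.

**Lemma 4.2.** *Let $0\ne g\in L^2(\Omega)$ and $y=h_l^2\|g\|$. Suppose that either*

(i) *$bh_l^2\le4$ and $x$ is the norm of $g$ dual to $(\|D^2\phi\|^2+b\|\nabla\phi\|^2)^{1/2}$ on $H^2_0(\Omega)$, or*

(ii) *$bh_l^2\ge1$ and $x=h_l\|g\|_*$.*

*Then*
$$\big|\,\|G_lg\|_l-x\,\big|\lesssim\eta_lx+x^{1-\theta}y^\theta+y.$$

*Proof.* Write $h=h_l$ and recall that $\|G_lg\|_l=\sup_{v\in Z_l}(g,\psi_v)/\|v\|_l$.

(i) Let $\psi\in H_0^2$ solve $\Delta^2\psi-b\Delta\psi=g$, so that its energy norm is $x$. By (3.1),
$$\|v\|_l^2\le\|\nabla v\|^2+b\|v\|^2\le(1+Cbh^2)\|v\|_l^2.$$
For $v=\Pi_l\psi$, (2.2) gives $\|v\|_l\le(1+C\sqrt b\,h)x$ and $(g,\psi_v)\ge x^2-Cxy$. Since $\sqrt b\,h\lesssim\eta_l$, the lower bound follows.

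For the upper bound, write an arbitrary $v\in Z_l$ as $\Pi_l\phi$ with $\|D^2\phi\|\lesssim\|\nabla v\|$. Then $(g,\psi_v)\le(g,\phi)+Cy\|v\|_l$, and
$$(g,\phi)=(\nabla\operatorname{curl}\psi,\nabla\operatorname{curl}\phi)+b(\operatorname{curl}\psi,\operatorname{curl}\phi).$$
Replace $\operatorname{curl}\phi$ by $v$ in both terms. The gradient of their difference has elementwise mean zero, so the first term changes by at most $Ch^s\|\psi\|_{H^{2+s}}\|v\|_l$. By (2.2), the second changes by at most $C\sqrt b\,hx\|v\|_l$. The Cauchy–Schwarz inequality now gives
$$\|G_lg\|_l\le(1+C\eta_l)x+Ch^s\|\psi\|_{H^{2+s}}+Cy.$$
Finally, (2.4) and $\Delta^2\psi=g+b\Delta\psi$ yield $h^s\|\psi\|_{H^{2+s}}\lesssim x^{1-\theta}(y+bh^2x)^\theta$.

(ii) The upper bound $\|G_lg\|_l\le(1+C\eta_l)x$ follows from (4.3) and (4.4).

For the lower bound, let $\psi\in H_0^1$ solve $-\operatorname{div}\rho\nabla\psi=g$, so that $\|\psi\|_\rho=\|g\|_*$. Let $\psi_h$ be its piecewise linear Scott–Zhang interpolant. Then
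$$\|\nabla(\psi-\psi_h)\|+\Big(h^2\sum_{e\not\subset\partial\Omega}|[\nabla\psi_h]_e|^2\Big)^{1/2}+\|\nabla\psi_h\|_{L^2(\Gamma_l)}\lesssim h^s\|\psi\|_{H^{1+s}}.\tag{4.5}$$
For the jump term, compare $\nabla\psi$ with its mean on the two triangles at $e$. For the last term, use the fractional Hardy inequality on each triangle of $\mathcal T_0$, which holds because $s<1/2$.

On each $K$ take the field $v_{K,\nabla\psi_h}$. Define $v\in V_l$ by averaging the two values at each interior edge midpoint and setting the boundary midpoint values to zero. This changes no flux, so $v\in Z_l$ and $\psi_v=\psi_h$.

At an edge inside a triangle of $\mathcal T_0$, the two averaged values differ by $O(|[\nabla\psi_h]_e|)$. At the remaining edges, the change is bounded by a multiple of the adjacent values of $|\nabla\psi_h|$. By (4.5) and (2.4), with $t=C(y/x)^s$,
$$\|v\|_l\le a_l^\infty(v,v)^{1/2}\le h^{-1}(1+t)\|\psi\|_\rho,\qquad(g,\psi_v)\ge(1-t)\|\psi\|_\rho^2.$$
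Thus $\|G_lg\|_l\ge(1-2t)x$. Since $x^{1-s}y^s\le x^{1-\theta}y^\theta+y$, the proof is complete. ∎

### 4.3. The overshoot of the coarse correction

The next lemma says that, on smoothed errors, the coarse correction $I_lI_l^*$ acts like multiplication by $r_l$.

**Lemma 4.3.** *For all $b\ge0$ and $l\ge1$,*
$$\|T_lT_l^*-r_lS_l^2\|\lesssim\eta_l\|S_l\|^2+m(l)^{-\theta/2}.$$

*Proof.* We claim that
$$\big|\,\|I_l^*u\|_{l-1}-\sqrt{r_l}\,\|u\|_l\,\big|\lesssim\eta_l\|u\|_l+|u|_+^\theta\|u\|_l^{1-\theta},\qquad u\in Z_l.\tag{4.6}$$
By (3.4), we may assume that $\eta_l$ is below a small fixed constant.

Split $u$ as in Lemma 4.1(c). By Lemma 4.1(b),
$$\|u-G_lg\|_l+\|I_l^*u-G_{l-1}g\|_{l-1}+y\lesssim|u|_+\le\|u\|_l,\qquad y=h_l^2\|g\|.$$
This proves (4.6) if $g=0$. Otherwise apply Lemma 4.2 on levels $l$ and $l-1$, with values $x_l$ and $x_{l-1}$.

If $bh_l^2\le1$, use case (i) on both levels, so that $x_{l-1}=x_l$. If $bh_l^2>1$, use case (ii), so that $x_{l-1}=2x_l$. In both cases $|x_{l-1}-\sqrt{r_l}\,x_l|\lesssim\eta_lx_l$. Since $\eta_l$ is small, Lemma 4.2 and Young's inequality also give $x_l\lesssim\|G_lg\|_l+y\lesssim\|u\|_l$. Together these estimates prove (4.6).

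Multiply (4.6) by $\|I_l^*u\|_{l-1}+\sqrt{r_l}\|u\|_l\lesssim\|u\|_l$ and put $u=S_lv$. By (3.5), $|S_lv|_+^2\le\|v\|_l^2/(2m(l))$, and the lemma follows. ∎

Fix $\delta_l=C(\eta_l+m(l)^{-\theta/2})$ so that
$$\|r_l^{-1}T_lT_l^*-S_l^2\|\le\delta_l,\qquad\text{and hence}\qquad\|T_l\|^2\le r_l(1+\delta_l).\tag{4.7}$$
For the variable V-cycle, $\sum_l\delta_l\lesssim1$.

Both lower bounds use a test vector that is transported from the finest level to the coarser ones.

**Lemma 4.4.** *Consider the variable V-cycle, or the W-cycle with $m$ above a sufficiently large constant. Fix $0\ne g\in L^2(\Omega)$, and put $u_J=G_Jg$ and $u_{l-1}=T_l^*u_l$. For $1\le k\le J$,*
$$\|u_k-G_kg\|_k\lesssim\big(m(k)h_k^2\big)^{1/2}\sigma_k^{-1/2}\|g\|.\tag{4.8}$$
*Moreover, there is $c_g\in(0,1)$, independent of $b$, $J$ and the smoothing counts, such that*
$$c_g\le\sigma_k\|u_k\|_k^2\le c_g^{-1}\qquad\text{whenever }m(k)h_k^2\le c_g.\tag{4.9}$$

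*Proof.* Since $(1-(1-x)^m)^2\le mx$ on $[0,1]$, we have $\|(1-S_l)v\|_l\le m(l)^{1/2}|v|_+$. Lemma 4.1(b) therefore gives
$$\|T_l^*G_lg-G_{l-1}g\|_{l-1}\lesssim m(l)^{1/2}h_l^2\|g\|.$$
For either cycle, (4.7) and $\sum_l\eta_l\lesssim1$ imply $\|T_l\cdots T_{k+1}\|^2\lesssim2^{l-k}\sigma_l/\sigma_k$. Telescoping and using $\sigma_l\le h_l^{-2}$ and $m(l)\le m(k)$, we find
$$\|u_k-G_kg\|_k\lesssim m(k)^{1/2}\sigma_k^{-1/2}\|g\|\sum_{l>k}2^{(l-k)/2}h_l.$$
This is (4.8).

By (2.1) and (3.2), $\|G_kg\|_k\lesssim\sigma_k^{-1/2}\|g\|$. For the reverse bound, choose $\phi\in C_c^\infty(\Omega)$ with $(g,\phi)=1$. By (2.2), $\|\Pi_k\phi\|_k\lesssim\sigma_k^{1/2}\|D^2\phi\|$, and $(g,\psi_{\Pi_k\phi})\ge1/2$ for small $h_k$. So $\sigma_k\|G_kg\|_k^2$ lies between two positive constants depending on $g$. Now (4.9) follows from (4.8). ∎

## 5. Sharp bounds for the multigrid cycles

### 5.1. The variable V-cycle

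We treat the original cycle together with a *rescaled cycle*, which uses on level $l$ the form
$$\frac{\sigma_J}{\sigma_l}\,a_l(u,v)+\epsilon^{-1}(\operatorname{div}u,\operatorname{div}v),\qquad\frac{\sigma_J}{\sigma_l}=\frac{1+bh_l^2}{1+bh_J^2}.\tag{5.1}$$
This is the HDG-P0 form with $\mu$ and $\beta$ both multiplied by $\sigma_J/\sigma_l$. The finest system and the cost of a cycle are unchanged.

In the limit $\epsilon\to0$, rescaling leaves $X_l$ and $I_l$ unchanged and divides the adjoint of $I_l$ by $r_l$. The limiting preconditioned operators on $Z_l$ thus satisfy
$$M_0=1,\qquad M_l=1-S_l^2+t_lT_lM_{l-1}T_l^*,\tag{5.2}$$
with $t_l=1$ for the original cycle and $t_l=1/r_l$ for the rescaled one. Put $\Lambda_l=\max\{1,\|M_l\|\}$. Let $\kappa_J$ be the limit as $\epsilon\to0$ of the condition number of the preconditioned operator on all of $V_J$.

**Lemma 5.1.** *For both cycles, $M_l\ge c$, $\kappa_J\simeq\Lambda_J$, and*
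$$\Lambda_J\lesssim\Lambda_k\prod_{l=k+1}^Jt_lr_l,\qquad0\le k\le J.$$

*Proof.* Put $F_l=1-S_l^2+r_l^{-1}T_lT_l^*$. Lemma 4.1(d), applied to $S_lu$, and (3.5) give
$$\|S_lu\|_l^2\lesssim\|u\|_l^2-\|S_lu\|_l^2+\|T_l^*u\|_{l-1}^2.$$
Hence $F_l\ge c$, where we may take $c\le1$. Together with (4.7),
$$\max\{c,1-\delta_l\}\le F_l\le1+\delta_l.$$
If $M_{l-1}\ge\alpha$ with $0<\alpha\le1$, then (5.2) and $t_lr_l\ge1$ give
$$\alpha F_l\le M_l\le t_lr_l\Lambda_{l-1}F_l.$$
Since $\sum_l\delta_l\lesssim1$, the first and third assertions follow by induction. The second follows from Lemma 3.1, because the spectrum of $1-E_J'$ lies in $[c,1]$. ∎

**Theorem 5.1.** *Consider the original variable V-cycle in the setting of Sections 2 and 3. Let $k$ be the smallest level in $\{1,\dots,J\}$ with $m(k)h_k^2\le1$, or $k=J$ if there is none. Then, for all $b\ge0$,*
$$\kappa_J\simeq\sigma_J/\sigma_k.\tag{5.3}$$
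*In particular, if $m(l)=2^{J-l}m$ with any $m\ge1$, then*
$$\kappa_J\simeq1+\min\{b,h_J^{-2}\}\,(h_J/m)^{2/3}.\tag{5.4}$$

*Proof.* For the upper bound, let $k'$ be the largest $l\le k$ with $bh_l^2\ge1$, or $k'=0$ if there is none. If $k'<k$, then $bh_{k'}^2<4$ and $\sigma_{k'}\ge(1+b)/5$. In all cases, $\sigma_{k'}\simeq\sigma_k$.

For $1\le l<k'$ we have $\sigma_l\simeq h_l^{-2}$ and $m(l)h_l^2\ge4^{k'-1-l}$. Lemma 4.1(a) gives $\|S_l\|^2\le\exp(-c4^{k'-l})$. By (5.2) and (3.4),
$$\Lambda_l\le1+C\|S_l\|^2\Lambda_{l-1}.$$
The factor $C\|S_l\|^2$ is at most $1/2$ until a bounded number of levels before $k'$. Hence $\Lambda_{k'}\lesssim1$, and Lemma 5.1 yields $\kappa_J\lesssim\sigma_J/\sigma_{k'}\simeq\sigma_J/\sigma_k$.

For the lower bound, apply Lemma 4.4 with $g=1$, and fix $n\ge1$ with $4^{-n}\le c_g$. If $k+n>J$, then $\sigma_J/\sigma_k\le4^n$ and there is nothing to prove. Otherwise (4.9) holds on all levels from $k+n$ to $J$. By (5.2),
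$$a_l(M_lu_l,u_l)\ge a_{l-1}(M_{l-1}u_{l-1},u_{l-1}).$$
Since $M_{k+n}\ge c$, we conclude that
$$\Lambda_J\gtrsim\frac{\|u_{k+n}\|_{k+n}^2}{\|u_J\|_J^2}\gtrsim\frac{\sigma_J}{\sigma_k}.$$
This proves (5.3).

For the doubling schedule, $m(l)h_l^2=mh_l^3/h_J$. If $mh_J^2>1$, both sides of (5.4) are of order one. Otherwise $h_k\simeq(h_J/m)^{1/3}$, so that $\sigma_k\simeq\min\{1+b,(m/h_J)^{2/3}\}$. Substituting this in (5.3) gives (5.4). ∎

**Remark 5.1 (On other smoothing schedules).** No variable V-cycle schedule of linear cost removes the growth. Suppose that $\sum_lm(l)4^l\le A\,4^J$ and $b\ge h_J^{-2}$. Then $m(l)h_l^2\le Ah_l^4/h_J^2$, so $\sigma_k\le4\sqrt A/h_J$. By (5.3), $\kappa_J\gtrsim A^{-1/2}h_J^{-1}$.

**Theorem 5.2.** *In the setting of Sections 2 and 3, the variable V-cycle with the rescaled forms (5.1) satisfies $\kappa_J\lesssim1$ for all $b\ge0$, $J\ge1$ and $m(J)\ge1$.*

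*Proof.* Apply Lemma 5.1 with $k=0$ and $t_lr_l=1$. ∎

### 5.2. The W-cycle

On an undamped slow mode with $r_l=4$, the recursion (3.3) formally becomes $e\mapsto4e^2-3$. This map has bounded orbits, such as the fixed point $-3/4$, so the overshoot alone does not prove divergence. We must find a mode whose orbit escapes and then follow it through arbitrarily many levels. The candidates come from the next lemma, which is proved in the Appendix.

**Lemma 5.2.** *There is a positive weight $\omega$, constant on each triangle of $\mathcal T_0$, with the following property. Let $(\lambda,\psi)$ be an eigenpair of (2.5) with $\|\psi\|_\rho=1$. Put $g=\lambda\omega\psi$ and $\hat u_l=G_lg/\|G_lg\|_l$. If $l\to\infty$, $bh_l^2\to\infty$ and $mh_l^2\to\tau\in(0,\infty)$, then*
$$\|(1-X_l)^m\hat u_l-\exp(-\lambda\tau)\hat u_l\|_l\to0.$$

**Theorem 5.3.** *Consider the W-cycle in the setting of Sections 2 and 3. There is a constant $C_1$, depending only on $\mathcal T_0$ and $\varsigma$, with the following properties.*

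(a) *If $m\ge C_1(1+b)$, then $\lim_{\epsilon\to0}\|E_J^\epsilon\|\le1/2$ for every $J$.*

(b) *If $C_1\le m\le b/C_1$, there is $\epsilon_0>0$, which may depend on $b$ and $m$ but not on $J$, such that*
$$\lambda_{\max}(E_J^\epsilon)\ge\exp\Big(\frac{2^J}{C_1\sqrt m}\Big)\qquad\text{whenever }0<\epsilon\le\epsilon_0\text{ and }4^J\ge C_1m.$$
*For these parameters the iteration diverges and the preconditioner is not positive definite.*

*Proof of (a).* Put $t=\min\{1,bh_l^2\}$. Then $r_l-1+\eta_l\lesssim t^\theta$, and $\sigma_lh_l^4\gtrsim t^2/b$ if $b>0$. Lemmas 4.1(a) and 4.3 give
$$\|S_l^2-T_lT_l^*\|\lesssim t^\theta\exp(-cmt^2/b)+m^{-\theta/2}\lesssim\Big(\frac{1+b}{m}\Big)^{\theta/2},$$
where the first term is absent if $b=0$. Therefore
$$\|E_l\|\le C\Big(\frac{1+b}m\Big)^{\theta/2}+C\|E_{l-1}\|^2.$$
For large $C_1$, induction gives $\|E_l\|\le2C((1+b)/m)^{\theta/2}\le1/2$. Lemma 3.1 completes the proof.

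*Proof of (b).* We first show that, for some constant $C_2$,
$$\lambda_{\max}(E_J)\ge\exp\Big(\frac{2^J}{C_2\sqrt m}\Big)\qquad\text{if }\min\{m,\ b/m,\ 4^J/m\}\ge C_2.\tag{5.5}$$
Suppose not, and choose a violating triple $(b,m,J)$ for each $C_2=1,2,\dots$. All limits in Steps 1–4 are taken along this sequence or a subsequence.

Define $k$ by $1\le mh_k^2<4$. We may assume that $mh_k^2\to\tau\in[1,4]$. Then $k\to\infty$, $J-k\to\infty$, and $bh_{k+j}^2\to\infty$ for each fixed $j\in\mathbb Z$.

*Step 1: choice of the mode.* Since $\lambda_n\to\infty$ and $\lambda_{n+1}/\lambda_n\to1$, we can choose an eigenvalue $\lambda$ of (2.5) and an integer $j_0$ such that the numbers $\zeta_j=\exp(-\lambda\tau4^{-j})$ satisfy
$$1/2\le\zeta_{j_0}^2\le3/5.$$
Take $g$ and $\hat u_l$ from Lemma 5.2, and note that $\|g\|_*=1$.

For $l=k+j$ with $j$ fixed, Lemma 4.2(ii) gives $\|G_lg\|_l=(1+o(1))h_l$. Lemma 4.1(b) then gives $I_l^*\hat u_l=2\hat u_{l-1}+o(1)$. By Lemma 4.3, $T_lT_l^*=4S_l^2+o(1)$. Combining these facts with Lemma 5.2, we obtain $\|T_l\|\le2+o(1)$ and
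$$S_l\hat u_l=\zeta_j\hat u_l+o(1),\qquad T_l^*\hat u_l=2\zeta_j\hat u_{l-1}+o(1),\qquad T_l\hat u_{l-1}=2\zeta_j\hat u_l+o(1).\tag{5.6}$$
The third relation follows by applying $T_l$ to the second.

*Step 2: a scalar recursion.* By (3.3) and (3.4),
$$\|E_l\|\le C\|S_l\|^2(1+\|E_{l-1}\|^2).$$
For $1\le l\le k$, Lemma 4.1(a) gives $\|S_l\|^2\le\exp(-c4^{k-l})$. Induction from $E_0=0$ shows that $\|E_l\|\le2C\exp(-c4^{k-l})$ as long as $k-l$ exceeds a fixed constant. Consequently $\|E_{k+j}\|$ stays bounded for each fixed $j$.

Along a diagonal subsequence, the following limits exist for all $j$, with $l=k+j$:
$$\nu_j=\lim\|E_l\|,\qquad e_j=\lim a_l(E_l\hat u_l,\hat u_l),\qquad D_j=\lim\operatorname{dist}(E_l\hat u_l,\mathbb R\hat u_l).$$
They satisfy $|e_j|\le\nu_j$ and $D_j\le\nu_j$, and $\nu_j\to0$ as $j\to-\infty$.

By (3.3) and (5.6),
$$E_l\hat u_l=\zeta_j^2(4e_{j-1}^2-3)\hat u_l+2\zeta_jT_l(E_{l-1}+e_{j-1})(E_{l-1}-e_{j-1})\hat u_{l-1}+o(1).$$
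Hence $D_j\le8\nu_{j-1}D_{j-1}$. Iterating this from $j=-\infty$ gives $D_j=0$ for every $j$. Thus
$$e_j=\zeta_j^2(4e_{j-1}^2-3).\tag{5.7}$$

*Step 3: the orbit escapes.* For $j<j_0$ we have $\zeta_j^2\le(3/5)^4<0.13$, so $|e_{j-1}|\le1$ implies $|e_j|<0.4$. Since $e_j\to0$ as $j\to-\infty$, it follows that $|e_{j_0-1}|<0.4$. Therefore
$$e_{j_0}\le\tfrac12(0.64-3)=-1.18.$$
For $j>j_0$ we have $\zeta_j^2\ge2^{-1/4}>0.84$. Hence $e_{j_0+1}\ge0.84\,(4\cdot1.18^2-3)>2$, and (5.7) gives $e_j\ge e_{j-1}^2$ for $j\ge j_0+2$. So $e_j\to+\infty$ as $j\to\infty$.

*Step 4: passage to the finest level.* Let $u_l$ be the transported vectors of Lemma 4.4. Whenever $u_l\ne0$, put $R_l=a_l(E_lu_l,u_l)/\|u_l\|_l^2$.

Fix $j<n$. By (4.8),
$$u_{k+n}=h_{k+n}\big(\hat u_{k+n}+O(2^{-n})+o(1)\big),$$
where the $O$-constant depends on $g$ but not on $n$. Applying $T_{k+n}^*,\dots,T_{k+j+1}^*$ and using Step 1 gives
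$$u_{k+j}=h_{k+j}\big(\zeta_{j+1}\cdots\zeta_n\,\hat u_{k+j}+O(2^{-n})+o(1)\big).$$
The product is at least $\exp(-\lambda\tau4^{-j}/3)$, and $n$ is arbitrary. Hence $u_{k+j}/\|u_{k+j}\|_{k+j}-\hat u_{k+j}\to0$. Since $\|E_{k+j}\|$ stays bounded, $R_{k+j}\to e_j$.

Put $\alpha=c_g^2/2$. Fix $j$ so large that $4^{1-j}\le c_g$ and $\alpha e_j>3$. For $l>k+j$, (4.9) gives $\|u_{l-1}\|_{l-1}^2\ge2\alpha\|u_l\|_l^2$. Moreover, (3.3) and the Cauchy–Schwarz inequality give
$$a_l(E_lu_l,u_l)=\|S_lu_l\|_l^2-\|u_{l-1}\|_{l-1}^2+\|E_{l-1}u_{l-1}\|_{l-1}^2\ge(R_{l-1}^2-1)\|u_{l-1}\|_{l-1}^2.$$
Thus $R_{l-1}\ge2$ implies $\alpha R_l\ge(\alpha R_{l-1})^2$. Eventually $\alpha R_{k+j}\ge3$, and then
$$\lambda_{\max}(E_J)\ge R_J\ge\exp(2^{J-k-j})\ge\exp\big(2^{-j}\,2^J/\sqrt m\big).$$
Since $j$ is fixed, this contradicts the choice of the sequence. This proves (5.5).

*Step 5: positive $\epsilon$.* Take $C_1\ge2C_2$ and fix $b$ and $m$ as in (b). In the penalized norms, $I_l^\epsilon$ is bounded above by comparison with $I_l$. It is bounded below because $N_lI_l^\epsilon=1$ and $N_l$ is bounded. Both bounds are uniform in $\epsilon$ and $l$. Also $S_l^\epsilon\ge(1-3\varsigma)^m$. Hence
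$$\lambda_{\max}(E_l^\epsilon)\ge\|T_l^\epsilon E_{l-1}^\epsilon\|^2-\|T_l^\epsilon\|^2\ge2\alpha_m\|E_{l-1}^\epsilon\|^2-C,$$
with $\alpha_m\in(0,1)$ and $C\ge1$ independent of $\epsilon$ and $l$. The numbers $y_l=\alpha_m\lambda_{\max}(E_l^\epsilon)$ therefore satisfy $y_l\ge y_{l-1}^2$ once $y_{l-1}\ge\sqrt C$.

By (5.5), there is a level $J_1$ with
$$\alpha_m\lambda_{\max}(E_{J_1})>\exp\big(2^{J_1}/(C_1\sqrt m)\big)\ge\sqrt C.$$
By Lemma 3.1, we can choose $\epsilon_0$ so that, for $\epsilon\le\epsilon_0$, this inequality holds for $E_{J_1}^\epsilon$ and the assertion holds on the finitely many relevant levels $J\le J_1$. Repeated squaring gives the assertion for $J>J_1$. ∎

**Remark 5.2 (On other prolongations).** The analysis on $Z_l$ uses the prolongation only through (3.4). Every uniformly bounded linear prolongation $Z_{l-1}\to Z_l$ that preserves coarse edge means therefore gives the same orders for $\Lambda_J$ and for the W-cycle threshold. Within this class, changing the prolongation cannot restore robustness.

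## 6. Comparison with reported numerical experiments

We have run no new computations. The two-dimensional tests in [9, Sections 5.2.2–5.2.3] use Gauss–Seidel smoothing and bisection, and one has an outflow boundary. They lie outside our assumptions, so the comparison is only qualitative.

The W-cycle is reported to fail at $\beta=1000$ with two smoothing steps for the cavity and with four for the backward-facing step. The same counts work for $\beta\in\{0,1\}$. Fu and Kuang attribute the cavity failure to an indefinite preconditioner. This agrees with Theorem 5.3, in which an instability created on coarse levels persists under all further refinement.

For fixed $b$ and $m$, the right side of (5.4) rises under refinement until $h\simeq b^{-1/2}$ and then returns to order one. The variable V-cycle iteration counts for the backward-facing step with $m(J)=1$ have this shape:

| Level in [9] | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
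|---|---|---|---|---|---|---|---|
| $\beta=1000$ | 9 | 13 | 16 | 18 | 17 | 15 | 13 |
| $\beta=0$ | 9 | 10 | 11 | 11 | 12 | 12 | 12 |

## 7. Conclusion

The multigrid theorem of [9] cannot be made uniform in $h$, $\epsilon$ and $\beta/\mu$ simultaneously. For uniformly refined planar meshes and damped vertex-patch Jacobi smoothing, we have determined the exact loss in the incompressible limit. The W-cycle threshold is of order $1+\beta/\mu$, and the variable V-cycle obeys (5.3). In the same limit, rescaling the coarse coefficients makes the variable V-cycle robust at no extra cost. Upper bounds that are uniform over all positive penalties, and the corresponding results in three dimensions, are not established here.

## Appendix: Proof of Lemma 5.2

Write $h=h_l$. Call a vertex *regular* if it lies in the interior of a triangle $K_0\in\mathcal T_0$. Its patch is a translate of $h$ times a fixed centrally symmetric hexagon, and $\int\varphi_z=2|K_0|h^2$. By (4.3) and scaling, $h^2d_z$ tends to a number $d(K_0)>0$ as $bh^2\to\infty$, uniformly over the regular vertices.

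Define $\omega=d(K_0)/(2\varsigma|K_0|)$ on $K_0$. Then
$$\varsigma^{-1}h^4d_z=(1+o(1))\,(\omega,\varphi_z)\qquad\text{for regular }z.\tag{A.1}$$
At the other interior vertices the left side is $\simeq h^2$. Their patches lie in $\Gamma_l$, whose area tends to zero.

Put $v_l=h^{-2}G_lg$ and $\psi_l=\psi_{v_l}$. Since $\|g\|_*=1$, Lemma 4.2(ii) gives $h\|v_l\|_l\to1$. Hence
$$(\rho\nabla\psi,\nabla\psi_l)=(g,\psi_l)=h^2\|v_l\|_l^2\to1.$$
By (4.3) and (4.4), $\|\psi_l\|_\rho\le1+o(1)$. It follows that $\psi_l\to\psi$ in $H^1_0(\Omega)$.

Let $\pi_l$ be the spectral probability measure of $h^{-2}X_l$ for the unit vector $\hat u_l$. We estimate its moments of order $1$ and $-1$.

By (4.1), (A.1) and $\lambda\int\omega\psi^2=1$,
$$\int t\,d\pi_l=(1+o(1))\,\varsigma h^{-4}\sum_z\frac{(g,\varphi_z)^2}{d_z}\longrightarrow\int_\Omega\frac{g^2}{\omega}=\lambda.\tag{A.2}$$
Indeed, for continuous $g$ these are Riemann sums. They are uniformly bounded quadratic forms on $L^2(\Omega)$, so the limit extends to all $g\in L^2(\Omega)$.

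Next, $\int t^{-1}d\pi_l=(1+o(1))h^4|v_l|_-^2$. With $w_l=\sum_z\psi_l(z)\chi_z$, (4.2) gives
$$h^2|v_l|_-\le\Big(\varsigma^{-1}h^4\sum_zd_z\psi_l(z)^2\Big)^{1/2}+Ch\|v_l\|+Ch\|w_l\|.$$
By (A.1), the expression in parentheses tends to $\int\omega\psi^2=1/\lambda$. Here the mass lumping error is $O(h^2\|\nabla\psi_l\|^2)$, and the other vertices contribute $O(\|\psi_l\|_{L^2(\Gamma_l)}^2)=o(1)$. By (3.2), $\|v_l\|\lesssim h\|v_l\|_l\lesssim1$, so the second term tends to zero.

For the third term, let $e$ join two regular vertices $z$ and $z'$. Point reflection in $x_e$ exchanges their patches, preserves the energy and reverses the sign of the curl. Uniqueness of the minimizers gives $\chi_{z'}(x)=-\chi_z(2x_e-x)$. Therefore
$$w_l(x_e)=\big(\psi_l(z)-\psi_l(z')\big)\chi_z(x_e).$$
On the remaining edges, use $|w_l(x_e)|\lesssim h^{-1}(|\psi_l(z)|+|\psi_l(z')|)$. Summation yields
$$h\|w_l\|\lesssim h\|\nabla\psi_l\|+\|\psi_l\|_{L^2(\Gamma_l)}\to0.$$

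Thus $\limsup\int t^{-1}d\pi_l\le1/\lambda$. Together with (A.2), this gives
$$0\le\int\frac{(t-\lambda)^2}{t}\,d\pi_l=\int t\,d\pi_l-2\lambda+\lambda^2\int t^{-1}d\pi_l\longrightarrow0.$$
So $\pi_l$ concentrates at $\lambda$. The functions $(1-h^2t)^m$ lie in $[0,1]$ on the support of $\pi_l$ and converge locally uniformly to $\exp(-\tau t)$. The lemma follows from the spectral theorem. ∎
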